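# The Cost of Learning from Users Who Leave

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a departing bandit, a platform recommends one of $K$ categories at a time to a user of hidden type, and a dissatisfied user leaves. Regret guarantees are known for one type, and for two types with two categories when users leave at their first no-click. We analyze the latter model with any number of types and categories. Let $T$ be the number of users and let $H$ bound their expected lifetime. Over arbitrary populations, regret $o(HT)$ is achievable if and only if $K=T^{o(1)}$, whatever the value of $H$. When failure probabilities are within a constant factor of $1/H$ and $(\ln T)^2\le K\le T^{o(1)}$, the minimax regret is $H\,T^{1-\Theta(1/\ln K)}$. With $M$ types, regret $\tilde O(HM^{4/3}K^3T^{2/3})$ is achievable without separation assumptions, and no bound polynomial in $K$ has a smaller exponent of $T$. The lower bounds rest on the way attrition reweights the remaining population.

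## 1 Introduction

A platform that recommends content often learns about a user only by risking their departure. Ben-Porat et al. (2022) model this with *departing bandits*: users of hidden types arrive one after another, and the platform collects clicks from each until they leave.

Attrition makes this problem dynamic even though no user's preferences change. Those who remain after ten recommendations are a selected group, and the best category for them need not be the best one for a newcomer. The platform must therefore learn a whole sequence of categories, using departure times alone.

Ben-Porat et al. obtain $\tilde O(\sqrt T)$ regret for one type, and for two types with two categories and immediate departure. Later work treats more types, but assumes that the population is known (Keinan and Ben-Porat, 2025). To our knowledge, the learning problem for general populations has remained open. We ask:

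1. *Arbitrary populations:* When can the platform compete with the optimal sequence without any bound on the number of types?
2. *Few types:* With $M$ types, which rate in $T$ is possible at a cost polynomial in $M$ and $K$?

Part of our motivation comes from a different setting. Shirali, Procaccia and Abebe (2025) study when to allocate resources to individuals who may fail out of a population. They isolate a *change-in-population effect*: survival reweights the pool, and the strength of this effect is governed by the variance of the failure probabilities. For their planner this effect is a cost. It has three parallels here. Our model favors repeating a category, which shrinks the set of policies worth considering. We can measure variances from departure times. Attrition also acts as a clock that forces a particular order of recommendations, which yields hard instances.

For arbitrary populations, we show that the normalized regret can vanish exactly when $\ln K=o(\ln T)$. The upper bound depends on neither the number of types nor the lifetime of users. When inequality in failure probabilities is bounded, we determine the rate up to a constant in the exponent. Immediate departure matters here: if users may stay after a no-click, learning can be impossible with only polylogarithmically many categories.

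For $M$ types, we give an algorithm with regret $\tilde O(HM^{4/3}K^3T^{2/3})$ and show that $2/3$ is the right exponent. Any $\sqrt T$ guarantee must have a coefficient of order at least $K^{(M-2)/2}$. The known $\sqrt T$ rate therefore has no polynomial extension to the general case.

Appendix A discusses earlier work and the tools we borrow. Appendices B and C contain the proofs.

## 2 Model and preliminaries

Fix $K\ge2$ and $H\ge2$. A user is described by a vector $p\in[0,1-1/H]^K$. When shown category $a$, the user clicks with probability $p_a$, independently of the past given $p$. A click earns one unit of reward, and a no-click ends the session. A *population* $\mathcal P$ is a finitely supported distribution of $p$, and its support points are the *types*. This is the model in Section 5 of Ben-Porat et al. (2022), with any number of types and categories.

**Policies and values.** A user who is still present has clicked on everything, so a policy is a sequence $\pi=(a_1,a_2,\dots)$. Its value is
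$$V(\pi)=\sum_{t\ge1}\mathbb E[u_t],\qquad u_t:=p_{a_1}\cdots p_{a_t}.$$
Values lie in $[0,H]$, and the terms after time $\tau$ add at most $He^{-\tau/H}$. The maximum $V^*$ is attained by compactness. We can *measure* any monomial $u$ in $p$ by showing its factors to a fresh user. This gives a Bernoulli sample with mean $\mathbb E[u]$.

**Learning and regret.** The learner meets $T\ge3$ independent users. It chooses the policy $\pi_i$ for user $i$ from the departure times of earlier users, and its regret is $\mathbb E\sum_i(V^*-V(\pi_i))$. We consider the minimax regret over three classes:

- $R$, over all populations;
- $R_L$, over populations with *inequality at most $L$*, meaning that every failure probability $1-p_a$ lies in $[1/H,L/H]$;
- $R^{(M)}$, over populations with at most $M$ types.

The learner knows $K$, $H$, $T$ and the class. Note that $R=R_H$. Throughout, $c$ and $C$ are positive absolute constants, and $\tilde O$ hides factors polylogarithmic in $HT$.

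For fixed $K$ and $H$, a $\sqrt T$ rate is easy. Treat the monomials of degree at most $H\ln T$ as the items of a combinatorial semi-bandit (Kveton et al., 2015). This gives regret $(H\ln T)^{O(K)}\sqrt T$. The difficulty lies in the dependence on the size of the problem.

**Example 2.1 (Change in population).** Among users who click on $a$, the population is $p_a\mathcal P(p)/\mathbb E[p_a]$. Showing $a$ again therefore multiplies the click rate by
$$\frac{\mathbb E[p_a^2]}{\mathbb E[p_a]^2}=1+\frac{\operatorname{Var}[p_a]}{\mathbb E[p_a]^2}.\tag{1}$$
The last term is the change-in-population statistic of Shirali et al. (2025), with $1-p_a$ as the failure probability. It is nonnegative, and it can be measured. Section 3 has an analogue of the first property and Section 4 of the second.

## 3 Arbitrary populations

Informally, the regret is controlled by how many categories the learner can afford to test jointly. That number is of order
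$$D:=\frac{\ln T}{\ln(K\ln T)}.$$

**Theorem 3.1 (Upper bounds).** For all $K$, $H$, $T$ and $L\ge1$,
$$R\le C\,HT\Big(\frac{\ln(2+D)}{D}\Big)^2,\qquad R_L\le C\,HT\,e^{-cD/L}.$$

**Theorem 3.2 (Lower bound).** There is an absolute constant $T_0$ such that, for $T\ge T_0$, $K\ge(\ln T)^2$ and every $H\ge2$,
$$R\ge R_6\ge c\,HT\,e^{-CD}.$$

If $\ln K=o(\ln T)$, then $D\to\infty$. Otherwise, along a subsequence, $K$ is at least a fixed power of $T$ and $D$ is bounded. We obtain the following characterization.

**Corollary 3.3.** Let $T\to\infty$, with $K$ and $H$ depending arbitrarily on $T$. Then $R=o(HT)$ if and only if $K=T^{o(1)}$. For fixed $L\ge6$ and $(\ln T)^2\le K\le T^{o(1)}$, we have $R_L=H\,T^{1-\Theta(1/\ln K)}$. The same rate holds for $R$ when $H$ is fixed.

We next describe the main steps.

### 3.1 Repetition limits the search

Testing every relevant sequence would take a number of users that grows with $H$. However, an advantage of repetition like that in (1) holds for entire blocks. Replacing a block by repetitions of one of its categories, chosen at random, never lowers expected survival at the end of the block.

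**Lemma 3.4 (Blocks).** Fix integers $m,J\ge1$. For $b\in[K]^J$, let $\pi_b$ show each of $b_1,\dots,b_J$ for $m$ consecutive steps and then continue arbitrarily. Define
$$W(b)=m\sum_{j=1}^J\mathbb E\big[p_{b_1}^m\cdots p_{b_j}^m\big].$$
Then $W(b)\le V(\pi_b)$ and $\max_bW(b)\ge V^*-(m-1)-He^{-Jm/H}$.

Thus about $1/\delta$ blocks suffice for accuracy $\delta H$. Approximate inclusion–exclusion then predicts survival through these blocks from experiments with only about $1/\sqrt\delta$ blocks.

### 3.2 Attrition as a clock

For a lower bound, we need populations on which good policies use many categories despite the advantage of repetition. Two types suffice. If one leaves faster than the other, their ratio records the elapsed time, and each group of categories can be tuned to one value of that ratio.

Fix integers $m,G\ge1$ and partition the categories into $G$ nonempty groups. *Window $g$* consists of the integers in $(gm-m/4,\,gm]$. A *mistake* is a time in window $g$, for some $g\le G$, at which the policy shows a category outside group $g$.

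**Lemma 3.5 (Clock).** Let $\alpha=2^{-1/m}$ and $\kappa=c_0\,64^{-G}$, where $c_0\in(0,1)$ is an absolute constant. There is a population with two equally likely types such that:

1. Click probabilities lie in $[\alpha^2,\alpha]$ and depend on a category only through its group. Those of the first type are at least $0.9\alpha$.
2. Every policy with at least $m/8$ mistakes is suboptimal by at least $\kappa m$.

The clock is indifferent between categories in the same group. To prove Theorem 3.2, we add a small subpopulation that favors one secret choice of a category from each group.

### 3.3 Users who wait

In the general model of Ben-Porat et al., a no-click ends the session only with some probability, which depends on the type and the category. Such users reveal more about themselves. But the optimal policy can now adapt to what they reveal, and it becomes much harder to match.

**Proposition 3.6.** In the general model, for every sufficiently large $T$ there are $H$ and $K\le(\ln T)^4$ with the following property. Every learner has regret at least $HT/5$ on some population in which each user leaves with probability exactly $1/H$ per recommendation.

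## 4 Populations with few types

We now bound the number of types. Types may be arbitrarily close to each other and arbitrarily rare.

**Theorem 4.1 (Upper bound).** $R^{(M)}=\tilde O\big(HM^{4/3}K^3T^{2/3}\big)$.

**Theorem 4.2 (Lower bound).** Let $M\ge3$ and $k=\lfloor(K-1)/(M-2)\rfloor\ge2$. Then
$$R^{(M)}\ge c^M\min\big\{T^{2/3},\;k^{(M-2)/2}\sqrt T\big\}.$$

Theorem 4.2 rules out every bound $f(M,H)\,K^{s}\,T^{2/3-\rho}$ with constants $s,\rho>0$. To see this, fix $M$ with $3(M-2)\rho>s$, set $T=k^{3(M-2)}$, and let $k$ grow.

### 4.1 Certifying relations through variance

On $M$ types, any $M+1$ monomials satisfy a linear relation $q(p)=0$. As in (1), $\mathbb E[q^2]$ is a combination of survival probabilities. Any other population that reproduces these probabilities must have $q=0$ on all of its types. The relation then continues to hold after any further recommendations. The next lemma is a robust form of this argument.

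Let $\tau=\lceil H\ln T\rceil$. The *generators* are the monomials $p_a^{2^i}$ with $2^i\le\tau$, and there are $r\le K\log_2(2\tau)$ of them. Every monomial of degree at most $\tau$ is a product of distinct generators. Listing these in a fixed order defines its prefixes and suffixes.

Given a set $B$ of monomials containing $1$, the *tests* are the monomials $bb'y^j$, where $b,b'\in B$, $y$ is a generator, and $j\in\{0,1,2\}$. Fix $\eta\in(0,1]$. A monomial $u$ is *covered* if
$$\Big\|u-\sum_{b\in B}c_b\,b\Big\|_{L^2(\mathcal P)}\le\eta\quad\text{for some coefficients with }\sum_bc_b^2\le1 .$$

**Lemma 4.3 (Certificate).** Let $\mathcal P'$ be any population whose expectations of the tests are within $2\eta$ of those of $\mathcal P$. If $w$ has degree at most $\tau$ and all its prefixes and suffixes are covered, then
$$\big|\mathbb E_{\mathcal P'}[w]-\mathbb E_{\mathcal P}[w]\big|\le23\,r^2|B|\,\eta .$$

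The error is linear in $\eta$, although a squared quantity is being tested. This is what gives the exponent $2/3$.

### 4.2 An algorithm that collects certificates

Set $I=\lceil4M\log_2T\rceil$, $\beta=3r(I+1)$, $\eta=(M/T)^{1/3}$ and $\delta=23r^2\beta\eta$.

**Algorithm 1.** Start with $B=\{1\}$.

1. Measure each new test on $\lceil4\eta^{-2}\ln T\rceil$ fresh users. Call a population *consistent* if it matches all the estimates within $\eta$.
2. If two consistent populations differ by more than $2\delta$ on some monomial of degree at most $\tau$, add its prefixes and suffixes to $B$ and return to Step 1.
3. Otherwise, give all remaining users an optimal policy of any consistent population.

If no population is consistent, or if $B$ has been enlarged more than $I$ times, the algorithm continues arbitrarily.

## 5 Discussion

For users who leave at their first no-click, our results identify when arbitrary populations are learnable and which rate is possible at polynomial cost with few types.

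Several quantitative questions remain. When both $H$ and the inequality are unbounded, the normalized regret lies between $e^{-O(D)}$ and $O((\ln D/D)^2)$, and we do not determine its order. We do not claim that the powers of $M$ and $K$ in Theorem 4.1 are optimal. Our guarantees are statistical: Algorithm 1 searches over populations and monomials, and we do not bound its running time. Finally, our upper bounds assume immediate departure. Proposition 3.6 shows that Corollary 3.3 fails without this assumption.

## A Related work

**Attrition.** The closest learning results are those of Ben-Porat et al. (2022), whose two-type algorithm relies on an explicit description of the optimal policy. Keinan and Ben-Porat (2025) study planning for a known population. Shirali et al. (2025) analyze ranking and allocation under a known prior, and isolate the change-in-population effect of Example 2.1.

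**Hidden types in sequential decisions.** Departing bandits are a special case of latent Markov decision processes, whose general sample complexity is exponential in $M$ (Kwon et al., 2021, 2024). For latent bandits with fixed-length sessions, Kwon et al. (2022) use $\mathrm{poly}(K)+\mathrm{poly}(M,H)^{\min(M,H)}$ episodes. The lock in Theorem 4.2 is in the spirit of Kwon et al. (2021). Their construction enforces the order of actions through states, which our model lacks, and Lemma 3.5 takes over this role. The tradeoff behind the exponent $2/3$ also appears in Chen et al. (2023).

**Moments and approximation.** Approximate inclusion–exclusion is due to Linial and Nisan (1990). Thaler et al. (2012) use the same polynomials to estimate many conjunctions at once. Feldman (2012) hides parities in conjunctions to prove statistical query lower bounds. Propagating a relation from a vanishing second moment is the idea behind flat extensions (Curto and Fialkow, 1996). Growing a basis from counterexamples follows Beimel et al. (2000), and exploring where plausible models disagree follows Kwon et al. (2024). The determinant argument is standard (Abbasi-Yadkori et al., 2011).

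## B Supplementary statements

The *weight* of a linear combination of monomials is the sum of the absolute values of its coefficients.

**Lemma B.1 (Short experiments).** Suppose each monomial in a set $\mathcal U$ is within $\varepsilon$, on the support of $\mathcal P$, of a known polynomial in $p_1^m,\dots,p_K^m$ of degree at most $d$ and weight at most $A$. Then $(K+1)^{2d}\lceil A^2/\varepsilon^2\rceil$ users suffice to estimate all $\mathbb E[u]$, $u\in\mathcal U$, with expected maximum error at most $2\varepsilon$.

*Proof.* There are at most $Z=(K+1)^d$ monomials of degree at most $d$ in these variables. Measure each on $n=Z\lceil A^2/\varepsilon^2\rceil$ users. The expected sum of squared errors is at most $Z/n$, so the expected maximum error is at most $\varepsilon/A$. Substitute the estimates into the polynomials. ∎

**Lemma B.2 (Approximating a product).** Let $j\le J$ and $0<\varepsilon\le1/3$. On $[0,1]^j$, the product $y_1\cdots y_j$ is within $\varepsilon$ of a polynomial of degree $d\le C\sqrt{J\ln(1/\varepsilon)}$ and weight at most $4(4J)^d$.

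*Proof.* We use the following published result (Kahn et al., 1996; Buhrman et al., 1999). There is a univariate polynomial $Q$ of degree $d\le\min\{J,C\sqrt{J\ln(1/\varepsilon)}\}$ with $|Q(z)-\mathbb 1\{z=0\}|\le\varepsilon$ for $z=0,\dots,J$.

Newton's formula gives $Q(z)=\sum_{i\le d}c_i\binom zi$. Here $c_i$ is the $i$th finite difference at zero, so $|c_i|\le2^{i+1}$. Let $Z$ count the failures in independent trials with success probabilities $y_1,\dots,y_j$. Then $y_1\cdots y_j=\Pr(Z=0)$ is within $\varepsilon$ of
$$\mathbb E\,Q(Z)=\sum_{i\le d}c_i\sum_{|S|=i}\ \prod_{s\in S}(1-y_s).$$
The weight is at most $\sum_{i\le d}2^{i+1}(2J)^i\le4(4J)^d$. ∎

## C Missing proofs

### Proof of Lemma 3.4

Survival is non-increasing in time, so $W(b)\le V(\pi_b)$.

Let $(a_t)$ be optimal, with monomials $u_t$. Independently for each $j$, let $b_j$ be the category at a uniformly random position of the $j$th block of length $m$. For every $p$, the AM–GM inequality gives
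$$\mathbb E_b\big[p_{b_j}^m\big]=\frac1m\sum_{t=(j-1)m+1}^{jm}p_{a_t}^m\ \ge\prod_{t=(j-1)m+1}^{jm}p_{a_t}.$$
By independence across blocks, $\mathbb E_bW(b)\ge m\sum_{j\le J}\mathbb E[u_{jm}]$. Monotonicity gives $V^*\le(m-1)+m\sum_{j\ge1}\mathbb E[u_{jm}]$. It also gives
$$m\sum_{j>J}\mathbb E[u_{jm}]\le\sum_{t>Jm}\mathbb E[u_t]\le He^{-Jm/H}.$$
Combining the three bounds proves the lemma. ∎

### Proof of Theorem 3.1

Fix $\delta\in(0,1/3]$ and set $\varepsilon=\delta^2$. In both cases, we estimate with Lemma B.1 and then commit to one policy.

**Step 1: Arbitrary populations.** Take $m=\max\{1,\lfloor\delta H\rfloor\}$ and $J=\lceil(H/m)\ln(1/\delta)\rceil$. Then $J\le3\delta^{-1}\ln(1/\delta)$ and $mJ\le H/\delta$. Apply Lemmas B.2 and B.1 to all monomials appearing in $W$, and commit to the $\pi_b$ with the largest estimated $W(b)$. By Lemma 3.4, its expected suboptimality is at most
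$$\delta H+\delta H+4mJ\varepsilon\le6\delta H .$$
Set $\bar d=\delta^{-1/2}\ln(1/\delta)$. The degree is $O(\bar d)$ and $J\le3\bar d^2$, so the estimation uses at most $(K\bar d)^{C\bar d}$ users.

**Step 2: Bounded inequality.** Let $\tau=\lceil H\ln(1/\delta)\rceil$, and now set $\bar d=L\ln(1/\delta)$. We approximate every monomial $u=\prod_ap_a^{n_a}$ of degree at most $\tau$. If $H<4L$, then $u$ itself has degree at most $8\bar d$, and we take $m=1$.

Otherwise take $m=\lfloor H/(4L)\rfloor$, so that $z_a:=1-p_a^m\in[0,1/4]$. Then
$$u=\prod_a(1-z_a)^{n_a/m},\qquad\sigma:=\sum_a n_a/m\le16\bar d .$$
The Taylor coefficients of $u$ in $z$ are dominated in absolute value by those of $\prod_a(1-z_a)^{-n_a/m}$. The terms of degree $i$ therefore have weight at most the $i$th coefficient of $(1-z)^{-\sigma}$. Evaluating at $z=1/2$ bounds this coefficient by $2^{\sigma+i}$.

Truncation at degree $d=\lceil16\bar d+\log_2(1/\varepsilon)\rceil$ has error at most $\sum_{i>d}2^{\sigma+i}4^{-i}\le\varepsilon$. In the variables $p_a^m$, the truncated polynomial has weight at most $\sum_{i\le d}2^\sigma4^i\le2\cdot8^d$.

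Lemma B.1 again uses at most $(K\bar d)^{C\bar d}$ users. Commit to a policy maximizing the estimate of $\sum_{t\le\tau}\mathbb E[u_t]$. Since $\tau\le H/\delta$, its expected suboptimality is at most $\delta H+4\tau\varepsilon\le5\delta H$.

**Step 3: Choosing $\delta$.** In either case, the regret is at most $H(K\bar d)^{C\bar d}+6\delta HT$. Choose $\delta$ so that $\bar d=cD$, for a small constant $c$. If no $\delta\le1/3$ does this, the claim follows from the trivial bound $HT$.

Otherwise $\bar d\le\ln T$, so $(K\bar d)^{C\bar d}\le T^{Cc}\le\sqrt T$. Also $\delta\ge e^{-\bar d}\ge T^{-1/2}$, so the regret is at most $7\delta HT$. Solving $\bar d=cD$ gives $\delta=O\big((\ln(2+D)/D)^2\big)$ in Step 1 and $\delta=e^{-cD/L}$ in Step 2. ∎

### Proof of Lemma 3.5

Let $s_g=2^{-g}$ and $0<\varepsilon\le1/10$. On group $g$, the two types click with probabilities
$$\alpha\exp\big(-\varepsilon s_g^2/m\big)\qquad\text{and}\qquad\alpha^2\exp\big(2(1+\alpha)\varepsilon s_g/m\big).$$
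Property 1 is immediate.

Consider a policy that shows group $g_t$ at time $t$. The two types survive $t$ steps with probabilities of the form $\alpha^te^U$ and $\alpha^{2t}e^U$, where $|U|\le2\varepsilon t/m$. Replacing each $e^U$ by $1+U$ changes the value by at most
$$\sum_{t\ge1}2^{-t/m}\cdot2\varepsilon^2(t/m)^2e^{0.2t/m}\le C_1\varepsilon^2m,$$
for an absolute constant $C_1\ge1$. Exchanging the order of summation, the first-order terms add up to
$$\frac{\varepsilon}{2m(1-\alpha)}\sum_{t\ge1}\big(-\alpha^ts_{g_t}^2+2\alpha^{2t}s_{g_t}\big).$$
Hence, for some $v$ that does not depend on the policy,
$$\Big|V(\pi)-v+\frac{\varepsilon}{2m(1-\alpha)}\sum_{t\ge1}\alpha^t(s_{g_t}-\alpha^t)^2\Big|\le C_1\varepsilon^2m .$$

In window $g$, we have $s_g\le\alpha^t\le1.2s_g$. The squared term is at most $0.04s_g^2$ if $g_t=g$, and at least $0.25s_g^2$ otherwise. Since $m(1-\alpha)\le1$, correcting one mistake improves the first-order value by at least $\varepsilon8^{-G}/10$. Correcting at least $m/8$ mistakes therefore improves $V$ by at least
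$$\varepsilon8^{-G}m/80-2C_1\varepsilon^2m .$$
Taking $\varepsilon=8^{-G}/(320C_1)$ proves Property 2. ∎

### Proof of Theorem 3.2

Let $m=\lfloor H/2\rfloor\ge H/4$ and $d=\lceil3\ln(32T)/\ln K\rceil$. For large $T_0$, we have $d\le\sqrt K$ and $\lfloor K/d\rfloor\ge50K^{1/3}$. Split the categories into $d$ groups, each of size at least $\lfloor K/d\rfloor$. A *secret* $\theta$ picks one category from each group. The number of secrets satisfies $N\ge32T\cdot50^d$.

**Step 1: The populations.** Take the clock with $G=d$, and set $\Delta=\kappa/16$. A user comes from the clock with probability $1-\Delta$. Otherwise the user has signs $\xi\in\{\pm1\}^K$, with $p_a=\alpha$ if $\xi_a=1$ and $p_a=\alpha^2$ if $\xi_a=-1$.

Under $\mathcal P_0$, the signs are uniform. Under $\mathcal P_\theta$, they have density $1+\chi_\theta$ relative to uniform, where $\chi_\theta=\prod_{a\in\theta}\xi_a$. These populations have inequality at most 6, because $1-\alpha\ge1/(2m)\ge1/H$ and $1-\alpha^2\le(\ln4)/m\le6/H$.

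Write $\mathbb E_\xi$ for expectation under uniform signs, and define
$$\Gamma_\theta(\pi):=V_\theta(\pi)-V_0(\pi)=\Delta\sum_{t\ge1}\mathbb E_\xi[u_t\chi_\theta].$$

**Step 2: The secret is valuable.** Let $\pi^0$ be optimal for $\mathcal P_0$. It makes fewer than $m/8$ mistakes, since $(1-\Delta)\kappa m>\Delta H$. Each window has at least $m/4$ times, so $\pi^0$ shows every group at least $m/8$ times by time $dm$.

Obtain $\pi^\theta$ by replacing each category in $\pi^0$ with the secret category of its group. The clock's value does not change. Survival under uniform signs does not decrease, because $\prod_a\mathbb E[Y^{n_a}]\le\mathbb E[Y^{\sum_an_a}]$ for any nonnegative $Y$. Thus $V_0(\pi^\theta)=V_0^*$.

If $\pi^\theta$ has shown group $g$ exactly $n_g$ times by time $t$, then
$$\mathbb E_\xi[u_t\chi_\theta]=\alpha^t\prod_{g=1}^d\frac{1-\alpha^{n_g}}2\ge0 .$$
For $dm\le t<(d+1)m$, this is at least $\frac12\big((1-2^{-1/8})/4\big)^d\ge\frac12\,50^{-d}$. Therefore $V_\theta^*\ge V_0^*+\gamma$, where $\gamma:=\Delta H\,50^{-d}/8$. For every policy $\pi$, it follows that
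$$V_\theta^*-V_\theta(\pi)\ge\gamma-|\Gamma_\theta(\pi)|.\tag{2}$$

**Step 3: The secret is hard to find.** For a function of $\xi$, let $\|\cdot\|$ be the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative, and it equals the supremum norm for functions of one sign. Hence
$$\|u_t\|\le\alpha^t,\qquad\|u_{t-1}(1-p_{a_t})\|\le\alpha^{t-1}(1-\alpha^2).$$
Let $\mathrm{TV}_\theta(\pi)$ be the total variation distance between the laws of one departure time under $\mathcal P_0$ and $\mathcal P_\theta$. Summing the last two bounds over $t$ gives, for every $\pi$,
$$\sum_\theta|\Gamma_\theta(\pi)|\le\Delta H,\qquad\sum_\theta\mathrm{TV}_\theta(\pi)\le1 .$$

By coupling users one at a time, the distance between the two laws of the full transcript is at most $\sum_i\mathbb E_0\mathrm{TV}_\theta(\pi_i)$. Its average over $\theta$ is thus at most $T/N$. For each user $i$,
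$$\frac1N\sum_\theta\mathbb E_\theta|\Gamma_\theta(\pi_i)|\le\frac{\Delta H(1+T)}N\le\frac\gamma2 .$$
By (2), the regret averaged over $\theta$ is at least $\gamma T/2=c_0HT\,3200^{-d}/256$. Finally, $K\ge(\ln T)^2$ implies $d\le1+CD$. ∎

### Proof of Proposition 3.6

Set $d=\lceil2\log_2T\rceil$, $H=d^2$ and $h=\lceil\log_2(100H)\rceil$. There are $2^h$ *prize* categories and $hd$ groups of $2H$ *quiz* categories each. For large $T$, this gives $K\le(\ln T)^4$.

Each user has an independent uniform bit for every quiz category, and clicks on it with probability $1/4$ if the bit is one and never otherwise. The user clicks on one prize category with probability $1/2$, and never on the others. A no-click on $a$ ends the session with probability $1/(H(1-p_a))$. The session length $\ell$ is thus geometric with mean $H$.

A secret picks one category per group. Bundle the groups in a fixed way, so that these categories form $h$ sets of size $d$. Under $\mathcal P_\theta$, the user's $h$ parities on these sets specify the prize. Under $\mathcal P_0$, the prize is uniform and independent of the bits.

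A policy that knows $\theta$ can show each secret category $\lceil4\ln(100hd)\rceil$ times. For large $T$, this takes at most $H/100$ steps. With probability at least $0.98$, the user stays and every one-bit produces a click, which identifies the prize. Hence $V_\theta^*\ge0.49H$.

Under $\mathcal P_0$, a session runs as if the user had no prize until the prize is first shown. So the prize is shown with probability at most $H/2^h\le0.01$. Any learner then earns at most $H/4+0.01\cdot H/2=0.255H$ per user.

Revealing bits only when needed couples $\mathcal P_0$ and $\mathcal P_\theta$ exactly, until some user is shown an entire secret set. Since $\mathbb E\binom\ell d\le H^d$, for a uniform secret this has probability at most $ThH^d/(2H)^d\le h/T$. By Cauchy–Schwarz and $\mathbb E\ell^2\le2H^2$, that event adds at most $H\sqrt{2h/T}$ to the expected reward per user. For large $T$, the average regret exceeds $HT/5$. ∎

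### Proof of Lemma 4.3

Primes refer to $\mathcal P'$, and $\|\cdot\|$ is the $L^2$ norm. Write $w=y_1\cdots y_s$ with $s\le r$. Let $f_j$ cover the prefix $w_j=y_1\cdots y_j$, and let $g_j$ cover the suffix $v_j=y_{j+1}\cdots y_s$. Take $f_0=g_s=1$. Each $f_j$ and $g_j$ has weight at most $\sqrt{|B|}$.

**Step 1: Transferring the relations.** Let $q_j=f_{j-1}y_j-f_j$. Then $\|q_j\|\le2\eta$. Moreover, $q_j^2$ is a combination of tests of weight at most $4|B|$. Therefore
$$\mathbb E'[q_j^2]\le4\eta^2+8|B|\eta\le12|B|\eta=:\zeta^2 .$$
Since $w_j-f_j=(w_{j-1}-f_{j-1})y_j+q_j$ and $0\le y_j\le1$, induction gives $\|w_j-f_j\|'\le r\zeta$. The same argument in reverse order gives $\|v_j-g_j\|'\le r\zeta$.

**Step 2: Pairing the errors.** Telescoping yields
$$w-f_s=\sum_{j=1}^sq_jv_j=\sum_{j=1}^sq_jg_j+\sum_{j=1}^sq_j(v_j-g_j).$$
By Cauchy–Schwarz, the last sum has $\mathcal P'$-expectation at most $r^2\zeta^2$ in absolute value. Each $q_jg_j$ is a combination of tests of weight at most $2|B|$, so
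$$|\mathbb E'[q_jg_j]|\le\|q_j\|\,\|g_j\|+4|B|\eta\le2\eta(1+\eta)+4|B|\eta\le8|B|\eta .$$
Finally, $|\mathbb E'[f_s]-\mathbb E[w]|\le2\eta\sqrt{|B|}+\eta\le3|B|\eta$. The total is at most $(12r^2+8r+3)|B|\eta\le23r^2|B|\eta$. ∎

### Proof of Theorem 4.1

Assume $\beta\le T$, since otherwise the trivial bound $HT$ suffices. Then $1/T\le\eta\le1$. Each enlargement adds at most $2r$ monomials, so $|B|\le\beta$ throughout, and there are at most $3r\beta^2$ tests. By Hoeffding's inequality, all estimates are within $\eta$ of the truth with probability at least $1-1/T$. We work on this event, on which $\mathcal P$ is consistent.

**Step 1: There are at most $I$ enlargements.** Let type $x$ have probability $\mu_x$ and click vector $p(x)$. Define
$$\phi(u)=\big(\sqrt{\mu_x}\,u(p(x))\big)_{x\le M},\qquad\Sigma=\eta^2\,\mathrm{Id}+\sum_{b\in B}\phi(b)\phi(b)^\top .$$
Suppose $\phi(u)^\top\Sigma^{-1}\phi(u)\le1$. Set $z=\Sigma^{-1}\phi(u)$ and $c_b=\phi(b)^\top z$. Then
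$$\phi(u)-\sum_bc_b\phi(b)=\eta^2z,\qquad\sum_bc_b^2+\eta^2\|z\|_2^2\le1,$$
so $u$ is covered. Adding an uncovered monomial to $B$ therefore at least doubles $\det\Sigma$.

Whenever $B$ is enlarged, one of the two disagreeing populations differs from $\mathcal P$ by more than $\delta$ on the chosen monomial. By Lemma 4.3, one of the added monomials is uncovered. Since $\|\phi(b)\|_2\le1$, after $i$ enlargements we have
$$2^i\le\frac{\det\Sigma}{\eta^{2M}}\le(1+\beta/\eta^2)^M\le T^{4M}.$$
Thus $i\le I$, and the algorithm reaches its Step 3 unless it runs out of users first.

**Step 2: The regret.** Exploration uses $\tilde O(r\beta^2/\eta^2)=\tilde O(M^2K^3/\eta^2)$ users. When it ends, a consistent population predicts the value of every policy within $2\delta\tau+H/T$. The chosen policy is thus suboptimal by at most $4\delta\tau+2H/T=\tilde O(HMK^3\eta)$. The failure event adds at most $H$ to the regret. The total is
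$$\tilde O\big(HK^3(M^2/\eta^2+M\eta T)\big)=\tilde O\big(HM^{4/3}K^3T^{2/3}\big).\qquad∎$$

### Proof of Theorem 4.2

Let $d=M-2$ and $N=k^d$. Form $d$ groups of $k$ categories, and put the remaining categories in group $d+1$. Take the clock with $m=1$ and $G=d+1$. Call a policy *on schedule* if $a_t$ belongs to group $t$ for all $t\le d+1$. Set
$$\Delta=\frac{\kappa}{20}\min\big\{T^{-1/3},\sqrt{N/T}\big\}.$$
Each population consists of the clock, with mass $1-\Delta$, and a hidden part, with mass $\Delta$. Hidden users never click on group $d+1$. All click probabilities will be at most $1/2$, so all values are at most one.

**Step 1: The lock.** Under $\mathcal P_0$, the hidden part is one type that clicks with probability $1/4$ on groups $1,\dots,d$.

For a secret $\theta=(\theta_1,\dots,\theta_d)$, the hidden part of $\mathcal P_\theta$ has $d$ types. Type $j<d$ has relative mass $2^{-j}$, and type $d$ has relative mass $2^{-(d-1)}$. On a category $a$ in group $s\le d$, type $j$ clicks with probability
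$$\begin{cases}\frac12\mathbb 1\{a=\theta_s\}&s<j,\\[2pt]\frac12\mathbb 1\{a\ne\theta_s\}&s=j<d,\\[2pt]\frac14\big(1+\mathbb 1\{a=\theta_s\}\big)&s=j=d,\\[2pt]\frac14&s>j.\end{cases}$$

For a policy on schedule, let $E_j=\mathbb 1\{a_s=\theta_s\text{ for all }s\le j\}$. At time $t<d$, the hidden part survives with probability
$$4^{-t}\Big(\sum_{j\le t}(E_{j-1}-E_j)+E_t\Big)=4^{-t}.$$
At time $d$, it survives with probability $4^{-d}(1+E_d)$, and afterward with probability zero.

Call a policy on schedule with $E_d=1$ a *$\theta$-policy*. Every other policy on schedule gives the same law of the departure time under $\mathcal P_0$ and $\mathcal P_\theta$. Under $\mathcal P_\theta$, it loses at least $\Delta4^{-d}$, since its first $d$ categories could be replaced by $\theta$. Under any of these populations, a policy off schedule loses at least $(1-\Delta)\kappa-\Delta\ge\kappa/4\ge\Delta$.

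**Step 2: Information per user.** Fix any policy. The probabilities of leaving at time $t$ under $\mathcal P_0$ and $\mathcal P_\theta$ differ by at most $\Delta2^{-(t-1)}$. The first clock type makes both probabilities at least $\frac18(0.45)^{t-1}$. Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}\le8\Delta^2\sum_{t\ge1}(0.25/0.45)^{t-1}=18\Delta^2 .$$

**Step 3: The tradeoff.** Let $n$ be the expected number of users who receive a policy off schedule under $\mathcal P_0$. If $n>1/(400\Delta^2)$, the regret under $\mathcal P_0$ is at least $\kappa n/4\ge T^{2/3}/4$.

Otherwise, choose $\theta$ so that $\theta$-policies are used at most $T/N$ times in expectation under $\mathcal P_0$. By the chain rule, the KL divergence of the transcript under $\mathcal P_0$ from that under $\mathcal P_\theta$ is at most
$$18\Delta^2(n+T/N)\le0.09 .$$
Pinsker's inequality bounds the total variation distance by $1/4$. Since $N\ge2$, the learner uses $\theta$-policies at most $3T/4$ times in expectation under $\mathcal P_\theta$. Its regret there is at least
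$$\frac T4\,\Delta\,4^{-d}\ge c^M\min\big\{T^{2/3},\sqrt{NT}\big\}.\qquad∎$$
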